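\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pex}{p^{\text{expert}}}
\newcommand{\pem}{p_n^{\text{emp}}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Learning from experts and data without losing a factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a distribution on $K$ cells from $n$ observations and an expert model of unknown quality. The barycenter estimator of Besson, Le Pennec and Allassonni\`ere has an $L^1$ error at most twice the smaller of two quantities: the error of the expert and a confidence radius for the empirical distribution. We construct an estimator which, with high probability, is at least as accurate as the expert and exceeds the realized error of the empirical distribution by at most a remainder of order $K/(n\log K)+1/\sqrt n$. We prove that this remainder is optimal, and we find its optimal dependence on the confidence level. It disappears as soon as the empirical error exceeds a constant multiple of $K/n+1/\sqrt n$. If in addition the two models are about equally accurate, our estimator improves on both by a constant factor.
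\end{abstract}

\section{Introduction}

This work concerns the estimation of a discrete distribution $p^\star=(p_1^\star,\dots,p_K^\star)$ from two sources: a distribution $\pex$ supplied by experts, and an i.i.d.\ sample $x^{(1)},\dots,x^{(n)}$ from $p^\star$, with empirical distribution $\pem$. We do not know which of the two is closer to $p^\star$, and we ask how much this ignorance must cost.

The problem was studied by Besson, Le Pennec and Allassonni\`ere \cite{BLA}, who were motivated by the diagnosis of rare diseases. There a cell is a combination of $J$ binary symptoms, so that $K=2^J$ is large while patients are few. Write $\err(p)=\lVert p-p^\star\rVert_1$, and let $\epsilon_n$ be a radius such that $\err(\pem)\le\epsilon_n$ with probability at least $1-\delta$. They proved \cite[Theorem 4.6]{BLA} that a barycenter $\hat p_n^{1,1}$ of the two models satisfies, with the same probability,
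\begin{equation}\label{eq:old}
\err(\hat p_n^{1,1})\le 2\min\{\err(\pex),\epsilon_n\}.
\end{equation}
They also observed in simulations an intermediate regime in which mixing beats both models.

There are two losses in \eqref{eq:old}. The first is the factor $2$. The second is that a radius valid for every $p^\star$ is of order $\sqrt{K/n}$ when $K\le n$, which may be far above the error actually made by $\pem$. We remove both. With $\ell=\log(1/\delta)$, our estimator satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\err(\hat p_n)\le\min\bigl\{\err(\pex),\ \err(\pem)+C\,r_n(K)\bigr\},
\qquad
r_n(K)=\frac{K}{n\log(2+K/\ell)}+\sqrt{\frac{\ell}{n}},
\end{equation}
where $C$ is universal. No estimator achieves a remainder of smaller order than $\min\{1,r_n(K)\}$, even if the remainder is allowed on both terms of the minimum.

The obvious route to a leading constant $1$ is to estimate the two errors and keep the better model. But $\err(\pex)$ can in general only be estimated to within $\sqrt{K/(n\log n)}$ \cite{JHW}, and the first term of $r_n(K)$ is essentially the \emph{square} of this rate. We get past this barrier by showing that, when the two models are too close to be ranked, a third distribution beats both by a wide margin. A rough comparison is then enough.

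Section \ref{sec:method} constructs the estimator and section \ref{sec:related} discusses earlier work. Section \ref{sec:theory} states the results, which are proved in the annexes. We make no assumption on $\pex$, so the results apply to the maximum entropy model of \cite{BLA} and to any other guess fixed before the data are seen.

\section{Combining an expert model with empirical data}\label{sec:method}

\subsection{The two models and their barycenter}

Let $\mathcal C$ be the probability simplex of $\mathbb R^K$. Throughout, $n\ge1$, $K\ge2$ and $0<\delta\le 1/e$, so that $\ell\ge1$. We work with counts:
\[
\lambda_i=np_i^\star,\qquad \mu_i=np_i^{\text{expert}},\qquad N_i=np_{n,i}^{\text{emp}}.
\]
A cell is \emph{rare} if $0<\mu_i<1$. The number $k\le K$ of rare cells is known to the statistician. Under $\PP_\lambda$ and $\E_\lambda$, the variable $Y$ is Poisson with mean $\lambda$. We write $\wedge$ and $\vee$ for minimum and maximum.

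The barycenter of \cite{BLA} is $\alpha\pex+(1-\alpha)\pem$ with $\alpha=1\wedge(\epsilon_n/\lVert\pem-\pex\rVert_1)$. It uses the same weight in every cell, whatever the strength of the evidence there. For instance, if $p^\star$ and $\pex$ are two different point masses, then $\err(\pem)=0$ while the barycenter has error $\epsilon_n\wedge2$.

\subsection{Transferring mass according to the evidence}

In a cell with $N_i>\mu_i$, the data propose to raise the expert's value through all the levels $y\in(\mu_i,N_i)$. A level is useful if $y<\lambda_i$ and wasted otherwise. The midpoint of the two models accepts half of each level. We want to accept at least half of the useful levels and less than half of the wasted ones.

For $y,\lambda>0$ and integers $j\ge0$, put
\[
y^+=y+\sqrt y+1,\qquad m_\lambda(y)=\frac{\PP_\lambda[Y>y^+]}{\PP_\lambda[Y>y]},\qquad
\omega(j,y)=\frac{1-m_y(y)}{2}\,\ind{j>y}+\frac12\,\ind{j>y^+}.
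\]
Thus $0\le\omega(j,y)\le\ind{j>y}$. The weight $\omega$ is calibrated so that $\E_\lambda[\omega(Y,y)\mid Y>y]=1/2$ in the borderline case $\lambda=y$. Define
\[
s_i=\int_{\mu_i}^\infty\omega(N_i,y)\,dy,\qquad S=\sum_is_i,\qquad T=\sum_i(N_i-\mu_i)_+=\sum_i(\mu_i-N_i)_+ .
\]
The \emph{transfer estimator} $\tilde p_n$ adds the accepted mass and takes it from the cells where $N_i<\mu_i$:
\begin{equation}\label{eq:transfer}
n\tilde p_{n,i}=\mu_i+s_i-\frac ST\,(\mu_i-N_i)_+\qquad(0/0=0).
\end{equation}
Since $0\le s_i\le(N_i-\mu_i)_+$, the number $n\tilde p_{n,i}$ lies between $\mu_i$ and $N_i$. These numbers sum to $n$, so $\tilde p_n\in\mathcal C$.

\subsection{Choosing among three candidates}

We measure the quality of $p\in\mathcal C$ by its overlap with the truth,
\[
V(p)=\sum_i(np_i)\wedge\lambda_i=n\Bigl(1-\frac{\err(p)}2\Bigr).
\]
The advantage of the data over the expert is $\Gamma=V(\pem)-V(\pex)$. Put
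\[
v(\lambda)=\E_\lambda[Y\wedge\lambda],\qquad u(\lambda)=\E_\lambda\bigl[\sqrt Y\,\ind{Y\ge2}\bigr],\qquad w(\lambda,\mu)=(\lambda\wedge\mu\wedge1)+u(\lambda),
\]
\[
\Delta=\sum_i\bigl(v(\lambda_i)-\lambda_i\wedge\mu_i\bigr),\qquad W=\sum_iw(\lambda_i,\mu_i).
\]
The number $\Delta$ is a deterministic version of $\Gamma$, and $W$ is the scale on which it has to be compared with zero. In annex \ref{app:stat} we construct estimates $\hat\Delta$ and $\hat W$, both sums over the cells of functions of $(N_i,\mu_i)$. With universal constants $\eta$ and $C_1$ fixed in section \ref{sec:main}, let
\[
R=C_1\,n\,r_n(k),\qquad \tau=4\eta\hat W+6R .
\]
Our estimator is
\begin{equation}\label{eq:estimator}
\hat p_n=\begin{cases}
\pem&\text{if }\hat\Delta>\tau,\\
\tilde p_n&\text{if }|\hat\Delta|\le\tau\text{ and }\eta\hat W\ge2R,\\
\pex&\text{otherwise.}
\end{cases}
\end{equation}
It is a deterministic function of the sample, $\pex$ and $\delta$.

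\section{Related works}\label{sec:related}

\subsection{Shrinkage and side information}

The closest work is \cite{BLA}. The idea that shrinking towards a guess can beat both the guess and the data goes back to James and Stein \cite{JS}, and to Fienberg and Holland \cite{FH} for multinomial data. For quadratic losses, aggregation yields oracle inequalities with leading constant $1$ \cite{DS,Bellec}. These methods rest on unbiased estimates of differences of risks, which are not available for the $L^1$ loss.

Recently, Balasundaram and Thangaraj \cite{BT} and Balasundaram et al.\ \cite{BNMT} analysed linear interpolation with a guess, under the squared $L^2$ and Kullback--Leibler losses respectively. They bound the expected loss when a radius around the guess containing $p^\star$ is known. Bhattacharyya et al.\ \cite{BCGG} first test advice of unknown quality and then use it to learn a Gaussian from fewer samples. Our benchmark is the realized error of the better model. To our knowledge, the optimal excess over this benchmark had not been determined.

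\subsection{Hypothesis selection}

For finitely many fixed candidates on an arbitrary domain, Bousquet, Kane and Moran \cite{BKM} showed that the best approximation factor in $L^1$ is $3$ if a candidate must be returned, and $2$ otherwise. Fast algorithms attaining these factors were obtained in 2026 \cite{KST,AACSSZ}. Like them, we gain from leaving the list of candidates. Our factor $1$ is consistent with their lower bounds, since one of our candidates is the empirical distribution and our remainder depends on $k$.

\subsection{Estimating the $L^1$ distance}

Following Valiant and Valiant \cite{VV}, Jiao, Han and Weissman \cite[Theorem 4]{JHW} determined how well $\err(\pex)$ can be estimated under Poisson sampling. When $n\gtrsim K/\log K$ and $\log n\lesssim\log K$, the minimax root mean squared error for the worst expert is of order $\sqrt{K/(n\log n)}$. This is the best remainder one can deduce from the accuracy of a distance estimate alone. For a uniform expert with $K=n$ and fixed $\delta$, it is of order $1/\sqrt{\log n}$, whereas our remainder $r_n(k)$ is of order $1/\sqrt n$ because $k=0$.

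\subsection{Borrowed tools}

Lemma \ref{lem:gt} is the Good--Toulmin estimator \cite{GT} with the Poisson smoothing and the Bessel function argument of Orlitsky, Suresh and Wu \cite{OSW}. Approximating a nonsmooth functional by an estimable one, and proving lower bounds with priors whose moments match, are the methods of \cite{LNS,CL,WY,JHW}. The change of measure in annex \ref{app:priors} follows Wu and Yang \cite{WY}. Calibrating a test conditionally on the event that selected it, as we do with $\omega$, is the principle of selective inference \cite{FST}.

\section{Theoretical properties of the estimator}\label{sec:theory}

\subsection{A margin when the two models are close}

The first proposition says that $\tilde p_n$ gains a fixed fraction of $W$ over both models when $|\Delta|$ is small compared with $W$.

\begin{proposition}\label{prop:margin}
There are universal constants $c_0\in(0,1]$ and $C_0\ge1$ such that, with probability at least $1-\delta/2$,
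\begin{align}
V(\tilde p_n)&\ge V(\pex)\vee V(\pem)+c_0W-|\Delta|-C_0\sqrt{n\ell},\label{eq:margin}\\
|\Gamma-\Delta|&\le C_0\sqrt{n\ell},\label{eq:gamma}\\
n\,\err(\pem)&\le C_0\bigl(W+K+\sqrt{n\ell}\bigr).\label{eq:scale}
\end{align}
\end{proposition}
\begin{proof}Given in annex \ref{app:margin}.\end{proof}

We therefore need $\Delta$ only up to a small fixed multiple of $W$. The second proposition provides this accuracy.

\begin{proposition}\label{prop:estim}
For every $\eta\in(0,1)$ there are a constant $C_\eta$, depending only on $\eta$, and statistics $\hat\Delta,\hat W$, computed from the sample, $\pex$, $\delta$ and $\eta$, such that for every $p^\star$, with probability at least $1-\delta/2$,
\[
|\hat\Delta-\Delta|\vee|\hat W-W|\le\eta W+C_\eta\,n\,r_n(k).
\]
\end{proposition}
\begin{proof}Given in annex \ref{app:stat}.\end{proof}

\subsection{Matching the better model with constant one}\label{sec:main}

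We complete the definition \eqref{eq:estimator} by taking $\eta=c_0/32$ and $C_1=C_0\vee C_\eta$.

\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ such that, for all $\pex,p^\star\in\mathcal C$, the following statements hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] We have
\[
\err(\hat p_n)\le\min\bigl\{\err(\pex),\ \err(\pem)+C\,r_n(k)\bigr\}.
\]
\item[(ii)] If $\err(\pem)\ge C\bigl(K/n+\sqrt{\ell/n}\bigr)$, then
\[
\err(\hat p_n)\le\min\{\err(\pex),\err(\pem)\}.
\]
\item[(iii)] If the condition of (ii) holds and $|\err(\pex)-\err(\pem)|\le c\,\err(\pem)$, then
\[
\err(\hat p_n)\le(1-c)\min\{\err(\pex),\err(\pem)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}Given in annex \ref{app:upper}.\end{proof}

The function $x\mapsto x/\log(2+x/\ell)$ is increasing, so (i) implies \eqref{eq:new}. If the expert declares no cell rare, the remainder is $C\sqrt{\ell/n}$ whatever the size of the alphabet. Statement (iii) proves, for our estimator, the kind of strict improvement that \cite{BLA} observed numerically.

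\begin{remark}
Suppose that $\epsilon_n\ge3C(K/n+\sqrt{\ell/n})$. For a radius of order $\sqrt{K/n}$, this holds whenever $K/\ell$ and $n/K$ exceed a constant. Use (ii) when its condition holds, and otherwise use (i) together with $r_n(k)\le2(K/n+\sqrt{\ell/n})$. With probability at least $1-2\delta$ we obtain
\[
\err(\hat p_n)\le\min\{\err(\pex),\epsilon_n\},
\]
which is \eqref{eq:old} with $1$ in place of $2$. When $K$ is at most of order $\ell$, the remainder has the same order as the usual radius, and we claim no gain on that term.
\end{remark}

\subsection{The remainder is optimal}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $n\ge1$, $K\ge2$ and $\delta\le10^{-4}$ there is $\pex\in\mathcal C$ such that, for every estimator $\hat p$ with values in $\mathcal C$, possibly randomized, some $p^\star\in\mathcal C$ satisfies
\[
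\PP\Bigl[\err(\hat p)>\min\{\err(\pex),\err(\pem)\}+c\min\{1,r_n(K)\}\Bigr]>\delta .
\]
\end{theorem}
\begin{proof}Given in annex \ref{app:lower}.\end{proof}

Errors never exceed $2$. The two theorems therefore show that the smallest excess over the better model that can be guaranteed with confidence $1-\delta$ is of order $\min\{1,r_n(K)\}$, uniformly in $n$, $K$ and $\delta\le10^{-4}$. For fixed $\delta$, it tends to zero if and only if $n\gg K/\log K$.

\section{Conclusion and perspectives}

We have determined, up to a universal constant, the $L^1$ cost of not knowing whether the expert or the sample is more accurate. No multiplicative factor is needed, and with high probability nothing is lost against the expert. The cost is smaller than that of measuring the expert's error, because a near tie can be exploited without being resolved.

Our constants, including those in \eqref{eq:estimator}, come from compactness and approximation arguments. We have not computed them and we expect them to be large, so we make no claim about performance at the sample sizes simulated in \cite{BLA}. The transfer estimator \eqref{eq:transfer} is fully explicit, and a practical calibration of the final choice would be useful. We also leave open the analogous question for the Kullback--Leibler divergence, and the optimal remainder against the best barycenter chosen with hindsight.

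\appendix

\section{Proof of the results on the transfer estimator}

Below, $c,c',C,C'$ are positive universal constants that may change from line to line. The variable $Z$ is standard normal, and $\bar\Phi(x)=\PP[Z>x]$. As $\lambda\to\infty$, the variable $(Y-\lambda)/\sqrt\lambda$ converges in law to $Z$. Its second moment is $1$, so expectations of Lipschitz functions converge too. The function $u$ is continuous and positive on $(0,\infty)$, equivalent to $\lambda^2/\sqrt2$ at zero and to $\sqrt\lambda$ at infinity. Hence
\begin{equation}\label{eq:u}
c\,(\lambda^2\wedge\sqrt\lambda)\le u(\lambda)\le C\,(\lambda^2\wedge\sqrt\lambda).
\end{equation}

\subsection{Concentration around Poisson means}

For a statistic $G=\sum_ig_i(N_i)$, write $\bar G=\sum_i\E_{\lambda_i}g_i(Y)$. The next lemma is standard.

\begin{lemma}\label{lem:conc}
Let $t>0$. Each of the following bounds holds with probability at least $1-2e^{-t}$.
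\begin{enumerate}
\item[(a)] If all the $g_i$ are $A$-Lipschitz, $|G-\bar G|\le A(\sqrt n+\sqrt{2nt})$.
\item[(b)] If at most $k$ of the $g_i$ are nonzero and $|g_i|\le A$, $|G-\bar G|\le A\sqrt{2k(t+1+\log n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n$. The counts $N_i'$ of the first $n'$ observations are independent Poisson variables with means $\lambda_i$, and $\lVert N'-N\rVert_1=|n'-n|$.

In case (a), this gives $|\E G-\bar G|\le A\sqrt n$. Changing one observation changes $G$ by at most $2A$, and McDiarmid's inequality concludes.

In case (b), Hoeffding's inequality shows that the bound fails for $N'$ with probability at most $2e^{-t}/(en)$. Condition on $n'=n$, an event of probability at least $1/(e\sqrt n)$.
\end{proof}

\subsection{Useful levels are accepted more often than wasted ones}

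\begin{lemma}\label{lem:test}
There is a universal $c_1\in(0,1/2]$ such that, for every $\lambda\ge0$,
\begin{align*}
\E_\lambda\omega(Y,y)&\ge\tfrac12\,\PP_\lambda[Y>y]&&\text{for }0<y\le\lambda,\\
\int_{y_0}^\infty\E_\lambda\omega(Y,y)\,dy&\le\bigl(\tfrac12-c_1\bigr)\,\E_\lambda(Y-y_0)_+&&\text{for }y_0\ge\lambda.
\end{align*}
\end{lemma}

\begin{proof}
The case $\lambda=0$ is trivial. For $\lambda>0$,
\begin{equation}\label{eq:omega}
\E_\lambda\omega(Y,y)=\tfrac12\,\PP_\lambda[Y>y]\,\bigl(1+m_\lambda(y)-m_y(y)\bigr).
\end{equation}
With $j=\lfloor y\rfloor<j'=\lfloor y^+\rfloor$, we have
\[
\frac{m_\lambda(y)}{1-m_\lambda(y)}=\frac{\sum_{s>j'}\lambda^{s-j'}/s!}{\sum_{j<s\le j'}\lambda^{s-j'}/s!}.
\]
The numerator increases strictly with $\lambda$ and the denominator does not increase. So $\lambda\mapsto m_\lambda(y)$, extended by $0$ at $\lambda=0$, is continuous and strictly increasing. With \eqref{eq:omega}, this proves the first claim.

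Put $y_\lambda=\lambda+(1+\sqrt\lambda)/2$. We show that
\begin{equation}\label{eq:gap}
m_y(y)-m_\lambda(y)\ge c\qquad\text{whenever }y\ge y_\lambda .
\end{equation}
For given $y$, monotonicity reduces this to the $\lambda$ for which $y_\lambda=y$. As $y\to\infty$, the difference then tends to
\[
\bar\Phi(1)/\bar\Phi(0)-\bar\Phi(3/2)/\bar\Phi(1/2)>0 .
\]
For $y$ in a bounded interval, only finitely many pairs $(j,j')$ occur, and $y-\lambda\ge1/2$. A continuous strictly increasing function on a compact interval has its increments over steps of length at least $1/2$ bounded away from zero. This proves \eqref{eq:gap}.

Next, the ratio $\E_\lambda(Y-y_\lambda)_+/\E_\lambda(Y-\lambda)_+$ is continuous and positive on $(0,\infty)$. It tends to $1/2$ at zero and to $\E(Z-1/2)_+/\E Z_+$ at infinity, so it is at least some $c'\in(0,1]$. For $y_0\ge\lambda$, the integrand below is nonnegative, and therefore
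\[
\int_{y_0}^\infty\PP_\lambda[Y>y]\bigl(m_y(y)-m_\lambda(y)\bigr)dy\ge c\,\E_\lambda(Y-y_0\vee y_\lambda)_+\ge cc'\,\E_\lambda(Y-y_0)_+ .
\]
Integrating \eqref{eq:omega} gives the second claim.
\end{proof}

\subsection{The transfer estimator beats both models near a tie}\label{app:margin}

\begin{proof}[Proof of Proposition \ref{prop:margin}]
Separate the gains and the losses of the data with respect to the expert:
\[
F=\sum_i(N_i\wedge\lambda_i-\mu_i)_+,\qquad D=\sum_i(\lambda_i\wedge\mu_i-N_i)_+ .
\]
The summands are the positive and negative parts of $N_i\wedge\lambda_i-\mu_i\wedge\lambda_i$. Thus $\Gamma=F-D$ and $\Delta=\bar F-\bar D$. Write $S=S_1+S_2$, where
\[
S_1=\sum_i\int_{\mu_i}^{\lambda_i\vee\mu_i}\omega(N_i,y)\,dy,\qquad S_2=\sum_i\int_{\lambda_i\vee\mu_i}^\infty\omega(N_i,y)\,dy .
\]
Replacing $\omega(N_i,y)$ by $\ind{N_i>y}$ turns these sums into $F$ and $T-F$. Since $\sum_i\lambda_i=\sum_i\mu_i$, the two expressions for $T$ have the same Poisson mean $\bar T>0$. We have $S,F,D\le T$, and likewise $\bar S,\bar F,\bar D\le\bar T$.

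\medskip\noindent\emph{Step 1: a deterministic inequality.}
If $N_i\ge\mu_i$, cell $i$ contributes $s_i\wedge(\lambda_i-\mu_i)_+$ to $V(\tilde p_n)-V(\pex)$. This is at least its contribution to $S_1$. If $N_i<\mu_i$, the cell contributes nothing to $S_1$, and $n\tilde p_{n,i}=(1-S/T)\mu_i+(S/T)N_i$. By concavity of $x\mapsto x\wedge\lambda_i$, it loses at most $(S/T)(\lambda_i\wedge\mu_i-N_i)_+$. Hence
\begin{equation}\label{eq:path}
V(\tilde p_n)-V(\pex)\ge S_1-SD/T .
\end{equation}

\noindent\emph{Step 2: passing to Poisson means.}
The sets $\{y:j\le y<j+1\}$ and $\{y:j\le y^+<j+1\}$ have length at most $1$. So the summands of $S$ and $S_1$ are $1$-Lipschitz in $N_i$. The same holds for $F$, $D$, $T$ and $\sum_i|N_i-\lambda_i|$. By Lemma \ref{lem:conc}(a) with $t=\ell+4$, these six statistics are all within $C\sqrt{n\ell}$ of their Poisson means with probability at least $1-\delta/2$. We work on this event.

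Inequality \eqref{eq:gamma} follows at once. So does \eqref{eq:scale}, because $\E_\lambda|Y-\lambda|\le\sqrt\lambda\le1+Cu(\lambda)$ by \eqref{eq:u}.

Lemma \ref{lem:test} gives $\bar S_1\ge\bar F/2$ and $\bar S_2\le(\frac12-c_1)(\bar T-\bar F)$. Consequently
\[
\bar S_1-\frac{\bar S\bar D}{\bar T}=\bar S_1\Bigl(1-\frac{\bar D}{\bar T}\Bigr)-\frac{\bar S_2\bar D}{\bar T}\ge\frac\Delta2+c_1\bar D\Bigl(1-\frac{\bar F}{\bar T}\Bigr).
\]
The function $SD/T$ is Lipschitz on the convex cone $\{0\le S,D\le T\}$, since its partial derivatives there are bounded by $1$. Also, $V(\pex)\vee V(\pem)=V(\pex)+\Gamma_+$ and $\Delta/2-\Delta_+=-|\Delta|/2$. So \eqref{eq:path} yields
\begin{equation}\label{eq:step2}
V(\tilde p_n)-V(\pex)\vee V(\pem)\ge c_1\bar D\Bigl(1-\frac{\bar F}{\bar T}\Bigr)-\frac{|\Delta|}2-C\sqrt{n\ell}.
\end{equation}

\noindent\emph{Step 3: size of the gain.}
Let $c_2=\inf_{\lambda\ge0}\PP_\lambda[Y\le\lambda]$. It is positive, because this probability is at least $e^{-\lambda}$ and tends to $1/2$ at infinity. We have
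\[
(\mu-Y)_+-(\lambda\wedge\mu-Y)_+\ge(\mu-\lambda)_+\ind{Y\le\lambda},
\]
and therefore
\[
\bar T-\bar D\ge c_2\sum_i(\mu_i-\lambda_i)_+=c_2\sum_i(\lambda_i-\mu_i)_+\ge c_2\bar F .
\]
Put $W'=\bar F+\bar D$. We claim that
\begin{equation}\label{eq:step3}
c_1\bar D\Bigl(1-\frac{\bar F}{\bar T}\Bigr)\ge\frac{c_1c_2}{12}\,W'-\frac{|\Delta|}2 .
\end{equation}
If $|\Delta|>c_2W'/8$, the right side is negative and the claim holds. Otherwise $\bar F,\bar D\ge7W'/16$, and
\[
\bar T-\bar F=\bar T-\bar D-\Delta\ge\tfrac5{16}c_2W'\ge\tfrac14c_2\bar F .
\]
Then $1-\bar F/\bar T\ge c_2/5$, and \eqref{eq:step3} follows from $7/80\ge1/12$.

\medskip\noindent\emph{Step 4: $W'\ge cW$.}
Let $b=\lambda\wedge\mu$. It suffices to prove that $\E_\lambda|Y\wedge\lambda-b|\ge c\,w(\lambda,\mu)$.

If $\lambda\le1$, the events $Y=0$ and $Y=1$ show that the expectation is at least $(b+\lambda(\lambda-b))/e\ge(b\vee\lambda^2)/e$.

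On $\lambda\ge1$, the probabilities of $Y\ge\lambda$ and of $Y\le\lambda-\sqrt\lambda$ are bounded away from zero. Indeed they are so on bounded intervals, and they have positive limits at infinity. On one of these two events, $|Y\wedge\lambda-b|\ge\sqrt\lambda/2$. So the expectation is at least $c\sqrt\lambda$.

In both cases \eqref{eq:u} concludes. Together with \eqref{eq:step2} and \eqref{eq:step3}, this proves \eqref{eq:margin}.
\end{proof}

\section{Proof of the results on the final estimator}

\subsection{Estimating the overlaps with a small relative bias}

\begin{lemma}[after \cite{OSW}]\label{lem:gt}
Let $\rho,t>0$, and let $\Lambda$ be Poisson with mean $\rho$. Put $\gamma_t(j)=(1-t)^j$ if $t<1$, and $\gamma_t(j)=(1-t)^j\,\PP[\Lambda\ge j]$ if $t\ge1$, with $0^0=1$. Then $|\gamma_t|\le e^{\rho t}$ and
\[
|\E_\lambda\gamma_t(Y)-e^{-t\lambda}|\le e^{-\rho}\,(e^{-\lambda}\wedge t\lambda)\qquad(\lambda\ge0).
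\]
If $t\ge1$, then moreover $|\gamma_t(j)|\le(\rho t)^j/j!$.
\end{lemma}

\begin{proof}
For $t<1$ the estimate is unbiased and bounded by $1$. Let $t\ge1$. The bounds on $\gamma_t$ follow from $\PP[\Lambda\ge j]\le\E\binom\Lambda j=\rho^j/j!$. With $z=(t-1)\lambda$, Taylor's formula gives
\[
e^\lambda\,\E_\lambda\gamma_t(Y)-e^{-z}=\E\sum_{j\le\Lambda}\frac{(-z)^j}{j!}-e^{-z}=\int_0^z\E\Bigl[\frac{(-x)^\Lambda}{\Lambda!}\Bigr]e^{-(z-x)}\,dx .
\]
The last expectation equals $e^{-\rho}J_0(2\sqrt{\rho x})$, and the Bessel function $J_0$ is bounded by $1$ on the real line. The bias is therefore at most $e^{-\rho}e^{-\lambda}(1-e^{-z})$.
\end{proof}

\begin{lemma}\label{lem:approx}
For every $\eta\in(0,1)$ there are $A=A(\eta)\ge1$ and functions $f$ and $g_\mu$, $\mu>0$, on the nonnegative integers such that, for all $\lambda\ge0$,
\[
|\E_\lambda f(Y)-v(\lambda)|\le\eta\,u(\lambda),\qquad|\E_\lambda g_\mu(Y)-\lambda\wedge\mu|\le\eta\,w(\lambda,\mu).
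\]
The function $f$ and the functions $g_\mu$ with $\mu\ge1$ are $A$-Lipschitz. For $\mu<1$, we have $|g_\mu|\le e^{A/\mu}$.
\end{lemma}

\begin{proof}
We use Weierstrass' theorem in the following form: a continuous function on $[0,\infty)$ with a finite limit at infinity is a uniform limit of polynomials in $e^{-x}$.

\medskip\noindent\emph{The function $f$.}
Let $f_0(j)=(j-\sqrt{j/(2\pi)})\ind{j\ge2}$, and put
\[
\phi(\lambda)=v(\lambda)-\E_\lambda f_0(Y)=\lambda e^{-\lambda}+\frac{u(\lambda)}{\sqrt{2\pi}}-\E_\lambda(\lambda-Y)_+ .
\]
On $[0,1]$ we have $\phi=u/\sqrt{2\pi}$, so $\phi(\lambda)/\lambda^2$ extends continuously to $0$. At infinity, $\phi(\lambda)=o(\sqrt\lambda)$. Cutting off $e^\lambda\phi(\lambda)/\lambda^2$ far from the origin, we obtain a continuous compactly supported function $\psi$ on $[0,\infty)$ with
\[
|\phi(\lambda)-\lambda^2e^{-\lambda}\psi(\lambda)|\le\eta\,u(\lambda)/2 .
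\]
Choose $a_1,\dots,a_J$ with $\sup_\lambda|\psi(\lambda)-\sum_{t=1}^Ja_te^{-(t-1)\lambda}|\le\eta/8$, and then $\rho$ with $e^{-\rho}\sum_t|a_t|\le\eta/8$. Set $f(0)=f(1)=0$ and
\[
f(j)=f_0(j)+j(j-1)\sum_{t=1}^Ja_t\gamma_t(j-2)\qquad(j\ge2).
\]
The added term is bounded by Lemma \ref{lem:gt}, so $f$ is Lipschitz. Its expectation is $\lambda^2\sum_ta_t\E_\lambda\gamma_t(Y)$, which is within $\eta\lambda^2e^{-\lambda}/4$ of $\lambda^2e^{-\lambda}\psi(\lambda)$. Since $\lambda^2e^{-\lambda}\le2u(\lambda)$, the total bias is at most $\eta u(\lambda)$.

\medskip\noindent\emph{The functions $g_\mu$ for large $\mu$.}
The function $\chi(x)=x\wedge0-\E[(x+Z)\wedge0]$ is continuous and vanishes at $\pm\infty$. There is a smooth compactly supported $\kappa$ such that
\[
\sup_x|\E\kappa(x+Z)-\chi(x)|\le\eta/2 .
\]
To see this, approximate $\chi$ uniformly by a real function whose Fourier transform is smooth and compactly supported. Dividing this transform by the characteristic function of $Z$ gives the transform of a Schwartz function, which we cut off far from the origin.

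For real $j$, define
\[
g_\mu(j)=j\wedge\mu+\sqrt\mu\;\kappa\Bigl(\frac{j-\mu}{\sqrt\mu}\Bigr).
\]
This function is $A_0$-Lipschitz, with $A_0=1+\lVert\kappa'\rVert_\infty$. We claim that it has the required bias for all $\lambda$ once $\mu$ exceeds some $\mu^*=\mu^*(\eta)\ge1$. If not, there is a sequence of counterexamples $(\lambda,\mu)$ along which $\mu\to\infty$ and $x=(\lambda-\mu)/\sqrt\mu$ has a limit $x_\infty\in[-\infty,\infty]$.

Suppose that $x_\infty$ is finite. Then the bias divided by $\sqrt\mu$ tends to $\E\kappa(x_\infty+Z)-\chi(x_\infty)$, while $w(\lambda,\mu)/\sqrt\mu\to1$. This is a contradiction.

Suppose that $|x|\to\infty$. Eventually $g_\mu$ coincides on $\{|j-\lambda|\le|\lambda-\mu|/2\}$ with an affine function $g$ of slope $0$ or $1$ such that $g(\lambda)=\lambda\wedge\mu$. For every $j$,
\[
|g_\mu(j)-g(j)|\le(A_0+1)|j-\lambda|\,\ind{|j-\lambda|>|\lambda-\mu|/2}\le2(A_0+1)\frac{(j-\lambda)^2}{|\lambda-\mu|}.
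\]
The bias is thus at most $2(A_0+1)\lambda/|\lambda-\mu|$. If $\lambda<\mu$, then $\lambda/|\lambda-\mu|\le(\lambda\wedge\sqrt\lambda)/|x|$. If $\lambda>\mu$, then $\lambda/|\lambda-\mu|=1+\sqrt\mu/|x|=o(\sqrt\lambda)$. By \eqref{eq:u}, $w(\lambda,\mu)\ge c(\lambda\wedge\sqrt\lambda)$ for $\mu\ge1$, so we again have a contradiction.

\medskip\noindent\emph{The functions $g_\mu$ for $\mu\le\mu^*$.}
Let $\eta'=\eta/(2\mu^*)$. Apply Weierstrass' theorem to $(x\wedge1)/(1-e^{-x})$ and multiply by $1-e^{-x}$. This gives $b_1,\dots,b_{J'}$ such that
\[
\Bigl|x\wedge1-\sum_{t=1}^{J'}b_t(1-e^{-tx})\Bigr|\le\eta'\,(x\wedge1)\qquad(x\ge0).
\]
Choose a new $\rho$ with $e^{-\rho}\sum_tt|b_t|\le\eta'$, and set $g_\mu=\mu\sum_tb_t(1-\gamma_{t/\mu})$. Taking $x=\lambda/\mu$ and using Lemma \ref{lem:gt}, we bound the bias by
\[
2\eta'(\lambda\wedge\mu)\le\eta\,(\lambda\wedge\mu\wedge1).
\]
Finally, $|g_\mu|\le\mu^*(1+e^{\rho J'/\mu})\sum_t|b_t|$. For $1\le\mu\le\mu^*$ this is a uniform bound, which gives a uniform Lipschitz constant on the integers. For $\mu<1$ it is at most $e^{A/\mu}$ if $A$ is large enough.
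\end{proof}

\subsection{Construction of the two statistics}\label{app:stat}

\begin{proof}[Proof of Proposition \ref{prop:estim}]
Apply Lemma \ref{lem:approx} with $\eta/2$ in place of $\eta$, and put $z=k/\ell$. Define a cutoff $\theta=4A/\log(2+z)$ if $k>\sqrt{n\ell}$ and $\log(2+z)>4A$, and $\theta=1$ otherwise. In all cases $\theta\le1$ and $k\theta\le4A\,n\,r_n(k)$. Set
\[
\hat\Delta=\sum_if(N_i)-\sum_{i:\mu_i\ge\theta}g_{\mu_i}(N_i),\qquad
\hat W=\sum_i\sqrt{N_i}\,\ind{N_i\ge2}+\sum_{i:\mu_i\ge\theta}g_{\mu_i\wedge1}(N_i).
\]
The omitted cells satisfy $\sum_{i:\mu_i<\theta}\lambda_i\wedge\mu_i\le k\theta$, and $w(\lambda,\mu\wedge1)=w(\lambda,\mu)$. Hence the Poisson means of $\hat\Delta$ and $\hat W$ are within $\eta W+k\theta$ of $\Delta$ and $W$.

Split each statistic into its $g$-terms with $\theta\le\mu_i<1$ and the rest. We apply Lemma \ref{lem:conc} to these four sums with $t=\ell+4$, so that the total failure probability is below $\delta/2$. The rest has $3A$-Lipschitz summands, and deviates from its Poisson mean by at most $CA\sqrt{n\ell}$.

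The terms with $\theta\le\mu_i<1$ exist only if $\theta<1$. There are at most $k$ of them, and they are bounded by $e^{A/\theta}=(2+z)^{1/4}$. In this case $z\ge1$ and $n<z^2\ell$, so that $t+1+\log n\le C\ell\log(2+z)$. Their deviation is at most
\[
C(2+z)^{1/4}\sqrt{k\ell\log(2+z)}=Ck\,(2+z)^{1/4}\sqrt{\frac{\log(2+z)}{z}}\le\frac{C'k}{\log(2+z)}.
\]
Adding the bias and the two deviations proves the proposition.
\end{proof}

\subsection{The final estimator matches the better of the two models}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on the intersection of the events of Propositions \ref{prop:margin} and \ref{prop:estim}. There $W/2-R\le\hat W\le3W/2+R$. Since $\eta\le1/32$, it follows that
\[
2\eta W+4R\le\tau\le6\eta W+7R,\qquad|\hat\Delta-\Gamma|\le\eta W+2R\le\tau/2 .
\]

\emph{Case 1: $|\hat\Delta|>\tau$.} Then $\hat\Delta$ and $\Gamma$ have the same sign, so $\hat p_n$ is the better of the two models.

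\emph{Case 2: $|\hat\Delta|\le\tau$ and $\eta\hat W\ge2R$.} Then $2R\le3\eta W/2+R/2$, that is, $R\le\eta W$. Hence $|\Delta|\le\tau+\eta W+R\le15\eta W$. By \eqref{eq:margin}, the overlap of $\hat p_n=\tilde p_n$ exceeds that of both models by at least $(c_0-16\eta)W=c_0W/2$. In other words,
\begin{equation}\label{eq:case2}
\err(\hat p_n)\le\min\{\err(\pex),\err(\pem)\}-c_0W/n .
\end{equation}

\emph{Case 3: $|\hat\Delta|\le\tau$ and $\eta\hat W<2R$.} Then $\hat p_n=\pex$, $\eta W<5R$ and $|\Gamma|\le3\tau/2<21R$. Hence $\err(\hat p_n)\le\err(\pem)+42R/n$.

The three cases prove (i). Now assume the condition of (ii), with $C\ge2C_0$. By \eqref{eq:scale}, $W\ge n\,\err(\pem)/(2C_0)$. Since $R\le2C_1(K+\sqrt{n\ell})$, we get $W\ge CR/(4C_0C_1)$. For $C$ large enough this excludes Case 3, which proves (ii).

Under the conditions of (iii) with $c\le\eta/C_0$, we have
\[
|\Gamma|\le cn\,\err(\pem)/2\le\eta W\le\tau/2 .
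\]
So $|\hat\Delta|\le\tau$, and we are in Case 2. The gain in \eqref{eq:case2} is at least $c_0\err(\pem)/(2C_0)\ge c\,\err(\pem)$, which proves (iii).
\end{proof}

\section{Proof of the optimality of the remainder}\label{app:lower}

We prove Theorem \ref{thm:lower}. Call $\err(\hat p)-\min\{\err(\pex),\err(\pem)\}$ the \emph{excess} of $\hat p$. Since $\delta\le10^{-4}$, we have $\ell\ge9$ and $\sqrt\delta\ge100\delta$.

\subsection{The term $\sqrt{\ell/n}$}\label{app:two}

We use only two cells. Let $\pex=(\frac12,\frac12)$, $t=\frac12\wedge\sqrt{\ell/(8n)}$ and $p'=(\frac12+t,\frac12-t)$. Suppose that, under $p^\star=p'$, the excess is at most $t/5$ with probability at least $1-\delta$.

Under $p'$, we have $\err(\pem)=0$ if $t=1/2$. Otherwise Chebyshev's inequality gives $\PP[\err(\pem)>3t/2]\le32/(9\ell)<0.4$. Since $\lVert p'-\pex\rVert_1=2t$, the event $\lVert\hat p-\pex\rVert_1\ge3t/10$ has probability at least $1/2$ under $p'$.

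Under $p^\star=\pex$, the likelihood ratio of the sample has second moment $(1+4t^2)^n\le e^{\ell/2}$. By the Cauchy--Schwarz inequality, the same event then has probability at least $\sqrt\delta/4>\delta$, and on it the excess is larger than $t/5$.

So for one of these two distributions the excess is larger than $t/5\ge c\,(1\wedge\sqrt{\ell/n})$ with probability greater than $\delta$.

\subsection{Two priors that the data cannot separate}\label{app:priors}

Let $\Psi(x)=x/\log(2+x/\ell)$, and let $A$ be a large universal constant, chosen below. If $n\wedge\Psi(K)<A\sqrt{n\ell}$, annex \ref{app:two} already proves the theorem. We therefore assume that $n\wedge\Psi(K)\ge A\sqrt{n\ell}$. In particular $n\ge A^2\ell$.

Let $M$ be the largest integer in $[1,K-1]$ with $\Psi(M)\le n$. Since $\Psi(M+1)\le2\Psi(M)$, we have $\Psi(M)\ge(n\wedge\Psi(K))/2$, and so $M/\ell\ge A^2/3$. Put
\[
a=10^{-5},\qquad L=\lceil3\log(2+M/\ell)\rceil,\qquad x_1=\frac{a^2}{50L},\qquad x_0=\frac{a+a^2}{50L},\qquad B=Mx_1 .
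\]
Then $a^2\Psi(M)/250\le B\le n/4$, so it suffices to exhibit an excess larger than $B/(50n)$. The ratios $\sqrt{n\ell}/B$ and $L\sqrt{M\ell}/B=50a^{-2}L^2\sqrt{\ell/M}$ tend to zero uniformly as $A\to\infty$. We fix $A\ge4$ so that
\begin{equation}\label{eq:small}
3\sqrt{n\ell}+6L\sqrt{M\ell}\le aB .
\end{equation}
We write $\mathsf d_x$ for the point mass at $x$.

\begin{lemma}
There are finitely supported probability measures $\sigma_0,\sigma_1$ on $[x_1,L/25]$ with the same moments up to order $L$, such that $\sigma_h(\{x_h\})\ge1-4a$ for $h=0,1$.
\end{lemma}

\begin{proof}
Lagrange interpolation gives $P(a)=\sum_{j=0}^L\beta_jP(j^2)$ for every polynomial $P$ of degree at most $L$. Here $\beta_0>0$, and for $j\ge1$,
\[
|\beta_j|=\frac a{j^2}\prod_{\substack{1\le s\le L\\s\ne j}}\frac{s^2-a}{|s^2-j^2|}\le\frac a{j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2a}{j^2}.
\]
The measures $\mathsf d_a+\sum_j(\beta_j)_-\mathsf d_{j^2}$ and $\sum_j(\beta_j)_+\mathsf d_{j^2}$ have the same moments up to order $L$. Their common total mass is at least $1$. They put mass at most $4a$ outside $a$ and outside $0$, respectively. Normalize them and take their images under $x\mapsto(x+a^2)/(50L)$.
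\end{proof}

Let $\nu_h=0.9\,\sigma_h+0.1\,\mathsf d_1$. Define a probability measure $\Pi_h$ by $\Pi_h(\{x\})=x_1\nu_h(\{x\})/x$ for $x>0$, with the remaining mass at $0$. This is possible because $\nu_h$ is supported in $[x_1,\infty)$. For any function $\phi$ with $\phi(0)=0$,
\begin{equation}\label{eq:sizebias}
M\int\phi\,d\Pi_h=B\int\frac{\phi(x)}x\,\nu_h(dx).
\end{equation}

The expert is given by $\mu_i=x_1$ for $i\le M$ and $\mu_{M+1}=n-B$. Under $\mathbf P_h$, we draw $\xi_1,\dots,\xi_M$ independently from $\Pi_h$ and set $\xi_{M+1}=n-B$. All further cells get zero. With $\Xi=\sum_i\xi_i\ge3n/4$, we take $p^\star=\xi/\Xi$ and draw the sample from it. Note that $\lVert\lambda-\xi\rVert_1=|\Xi-n|$.

\begin{lemma}\label{lem:indist}
Every event $\mathcal A$ determined by the sample and the estimator's randomization satisfies $\mathbf P_1[\mathcal A]+\mathbf P_0[\mathcal A^c]\ge\sqrt\delta-2\delta$.
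\end{lemma}

\begin{proof}
Let $Q_h$ be the law of a Poisson variable with mean $2x$, where $x\sim\Pi_h$. The moments of order $s$ of $\Pi_0$ and $\Pi_1$ agree for $s\le L$, and differ by at most $(L/25)^s$ for larger $s$. Expanding the Poisson probabilities in powers of $x$ gives
\[
\lVert Q_0-Q_1\rVert_1\le\sum_{s>L}\frac{(4L/25)^s}{s!}\le\sum_{s>L}\Bigl(\frac{4e}{25}\Bigr)^s\le2^{-L}\le\frac{\ell}{8M}.
\]
So the two error probabilities of any test between $Q_0^{\otimes M}$ and $Q_1^{\otimes M}$ add up to at least $(1-2^{-L})^M\ge e^{-\ell/4}\ge\sqrt\delta$.

Given such $M$ counts, append an independent Poisson count with mean $2(n-B)$, and list the corresponding observations in random order. Conditionally on $\xi$, this is an i.i.d.\ sample from $p^\star$ whose size is Poisson with mean $2\Xi\ge3n/2$. By Chernoff's bound, the size is less than $n$ with probability at most $e^{-n/12}\le\delta$. Evaluating $\mathcal A$ on the first $n$ observations thus defines a test whose error probabilities add up to at most $\mathbf P_1[\mathcal A]+\mathbf P_0[\mathcal A^c]+2\delta$.
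\end{proof}

\subsection{No treatment of the cells seen once suits both priors}

From now on, ``cell'' refers to the first $M$ cells. A cell is \emph{heavy} if $\xi_i=1$. Let $H$ and $H'$ be the numbers of heavy cells with $N_i=1$ and with $N_i\ge2$.

\medskip\noindent\emph{A typical event.}
Let $\phi(x,j)$ be $1$-Lipschitz in $j$, with $|\phi(x,0)|\le x$. By Lemma \ref{lem:conc}(a), applied conditionally on $\xi$, the sum $\sum_{i\le M}\phi(\xi_i,N_i)$ is within $3\sqrt{n\ell}+|\Xi-n|$ of $\sum_{i\le M}\E_{\xi_i}\phi(\xi_i,Y)$, except with probability $2\delta$. The term $|\Xi-n|$ accounts for replacing the Poisson means $\lambda_i$ by $\xi_i$.

The latter sum has independent terms bounded by $2L$. By Hoeffding's inequality, it is within $3L\sqrt{M\ell}$ of its mean, except with probability $2\delta$. This mean is given by \eqref{eq:sizebias}. The choice $\phi=x$ bounds $|\Xi-n|$ in the same way. By \eqref{eq:small}, the total deviation is at most $aB$.

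We apply this to the following seven functions.
\[
\begin{array}{l|l}
\phi(x,j)&\text{mean divided by }B\\\hline
x&1\\
j&1\\
x\,\ind{x\notin\{x_h,1\}}&\le4a\\
x\,\ind{x=x_h,\ j\ge1}&\le a\\
x\,\ind{x=x_h}&\ge0.9-4a\\
\ind{j=1}&\ge0.9-5a\\
\ind{x=1,\ j=1}&\text{within $2a$ of }1/(10e)
\end{array}
\]
We obtain an event $\mathcal T_h$, with $\mathbf P_h[\mathcal T_h]\ge1-28\delta$, on which all seven sums are within $aB$ of these means. On $\mathcal T_h$:
\begin{itemize}
\item $|\Xi-n|\le aB$ and $N_{M+1}\ge n-B-aB$;
\item at least $M/2$ cells are unseen, and at least $3B/4$ cells are seen exactly once;
\item the $\xi_i$ of the cells that are seen and not heavy add up to at most $7aB$;
\item $|H-B/(10e)|\le3aB$.
\end{itemize}
On $\mathcal T_0$, moreover, the number of cells with $\xi_i>0$ is at most $2B/x_0+2B+5aB/x_1\le8aM$. The three terms bound the numbers of cells with value $x_0$, with value $1$, and with any other positive value.

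Let $V_\xi(p)=\sum_i(np_i)\wedge\xi_i$. On $\mathcal T_h$ it differs from $V(p)$ by at most $aB$. Define the masses that the estimator puts on the cells seen once and on the unseen cells:
\[
X=\sum_{i\le M:\,N_i=1}n\hat p_i,\qquad U=\sum_{i\le M:\,N_i=0}n\hat p_i .
\]

\medskip\noindent\emph{Under $\mathbf P_1$, a large $X$ loses to the expert.}
On $\mathcal T_1$,
\[
V_\xi(\pex)\ge n-B/10-5aB,\qquad V_\xi(\hat p)\le n-X+H+7aB .
\]
If $X\ge B/4$, it follows that $V(\pex)-V(\hat p)\ge B/10-17aB>B/100$.

\medskip\noindent\emph{Under $\mathbf P_0$, a small $X$ loses to the data.}
Let $X'$ be the part of $X$ placed on heavy cells, and $U'$ the part of $U$ placed on cells with $\xi_i>0$. Since $n\hat p_{M+1}\le n-U$, on $\mathcal T_0$ we have
\begin{align*}
V_\xi(\pem)&\ge n-B+H+H'-aB,\\
V_\xi(\hat p)&\le n-B-(U-B)_++U'+X'+H'+7aB .
\end{align*}
Condition on the sample, on the estimator's randomization and, for each $j$, on the multiset $\{\xi_i:i\le M,\ N_i=j\}$. This determines $\mathcal T_0$, $H$, $X$ and $U$. The joint probability of $\xi$ and the sample is
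\[
\Xi^{-n}\prod_{i\le M}\Pi_0(\{\xi_i\})\prod_{i\le M+1}\xi_i^{N_i}.
\]
It is unchanged when the $\xi_i$ are permuted among cells with the same count. Conditionally, these values are therefore arranged uniformly at random within each such group of cells.

On $\mathcal T_0\cap\{X<B/4\}$, the conditional mean of $X'$ is thus at most $XH/(3B/4)\le H/3$, and that of $U'$ is at most $16aU$. By Markov's inequality, with conditional probability at least $1/4$ we have both $X'\le2H/3$ and $U'\le64aU$. The second bound implies $U'-(U-B)_+\le64aB$. In that case
\[
V(\pem)-V(\hat p)\ge\frac H3-74aB\ge\frac B{30e}-75aB>\frac B{100}.
\]

\medskip\noindent\emph{Conclusion.}
A loss of $B/100$ in overlap is an excess of $B/(50n)$. Suppose that, for every $p^\star$, the excess is larger than $B/(50n)$ with probability at most $\delta$. The two preceding paragraphs then give
\[
\mathbf P_1[X\ge B/4]\le28\delta+\delta,\qquad\mathbf P_0[X<B/4]\le28\delta+4\delta .
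\]
By Lemma \ref{lem:indist}, $\sqrt\delta\le63\delta$, which contradicts $\delta\le10^{-4}$. Since $B/(50n)\ge c\min\{1,r_n(K)\}$, Theorem \ref{thm:lower} follows. \qed

\begin{thebibliography}{99}

\bibitem{AACSSZ} A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

\bibitem{BNMT} H. Balasundaram, S. S. Narashiman, P. Mathur and A. Thangaraj. Semantic smoothing for language models via distribution estimation and embeddings. arXiv:2605.07994, 2026.

\bibitem{BT} H. Balasundaram and A. Thangaraj. Distribution estimation with side information. arXiv:2601.08535, 2026.

\bibitem{Bellec} P. C. Bellec. Optimal exponential bounds for aggregation of density estimators. \emph{Bernoulli}, 23, 2017.

\bibitem{BLA} R. Besson, E. Le Pennec and S. Allassonni\`ere. Learning from both experts and data. arXiv:1910.09043, 2019.

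\bibitem{BCGG} A. Bhattacharyya, D. Choo, P. George John and T. Gouleakis. Learning multivariate Gaussians with imperfect advice. arXiv:2411.12700, 2024.

\bibitem{BKM} O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.

\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.

\bibitem{DS} A. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. \emph{Annals of Statistics}, 40, 2012.

\bibitem{FH} S. E. Fienberg and P. W. Holland. Simultaneous estimation of multinomial cell probabilities. \emph{Journal of the American Statistical Association}, 68, 1973.

\bibitem{FST} W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

\bibitem{GT} I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.

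\bibitem{JS} W. James and C. Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1961.

\bibitem{JHW} J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 64, 2018. arXiv:1705.00807.

\bibitem{KST} S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113, 2016. Long version: arXiv:1511.07428.

\bibitem{VV} G. Valiant and P. Valiant. The power of linear estimators. \emph{FOCS}, 2011.

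\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\end{thebibliography}

\end{document}
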